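\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\Diag}{Diag}

\title{Sparse Convex Quadratic Programming Is No Harder than\\ Sparse Linear Programming: A Factorization-Free Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that sparse convex quadratic programming (QP) reduces to sparse linear programming (LP) in nearly linear time. The standard reduction begins by factorizing the Hessian, which can turn $N$ nonzeros into $\Omega(N^2)$. Ours performs no factorization and solves no linear system. For $B$ bits of accuracy, it makes either one LP call with $O(NB^2)$ nonzeros, or $O(B/\log N)$ calls with $O(N\log^2N)$ nonzeros each. The latter size is independent of accuracy and conditioning. The result holds for all monotone linear complementarity problems, so these problems, convex QP, and LP have the same complexity exponent in the number of nonzeros. The main tool is an auxiliary-variable lifting that makes the objective diagonal by placing $k$ copies of the Hessian in the equality constraints. Its error is $\Theta(e^{-2\pi\sqrt k})$, and we prove that no lifting of this kind does better, in any dimension. It also gives nearly linear-size linear formulations of convex quadratically constrained and mixed-integer quadratic programs.
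\end{abstract}

\section{Introduction}
\label{sec:intro}

Convex quadratic programming (QP) differs from linear programming (LP) by the single term $\frac12x^\top Qx$, and algorithms for the two problems have long come in pairs. A method is found for LP and is later rebuilt to accommodate the Hessian. This happened with the simplex, ellipsoid, and interior-point methods \cite{wolfe,ktk,kmy}.

It has recently happened again with factorization-free first-order methods. The LP solvers PDLP \cite{pdlp} and cuPDLPx \cite{cupdlpx} have QP counterparts in PDQP \cite{pdqp}, PDHCG \cite{pdhcg}, HPR-QP \cite{hprqp}, and the solver cuPDQPx of Lu, Peng, and Yang \cite{cupdqpx}, which is our starting point. These solvers target instances whose matrices can be stored and multiplied but are too large to factorize.

Lu, Peng, and Yang locate the difficulty in the off-diagonal entries of $Q$. For diagonal $Q$, their LP machinery carries over almost unchanged. For general $Q$, they add an auxiliary vector and measure it in the $Q$-seminorm. The primal--dual hybrid gradient method (PDHG) then behaves as if a factor of $Q$ were available, although it only multiplies by $Q$. This device is tied to one family of algorithms, because $Q$ remains in the objective. It suggests a question about the problems themselves. \emph{Can auxiliary variables remove the quadratic coupling altogether, so that every LP solver becomes a QP solver, with no factorization and essentially no loss of sparsity?}

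We prove that they can. Write $N$ for the number of nonzeros and $B$ for the number of bits of accuracy, both defined in Section~\ref{sec:formulation}. Our results are the following.

\begin{enumerate}
\item \textbf{A nearly linear-time reduction from QP to LP.}
Every convex QP, and every monotone linear complementarity problem (LCP), is solved by one LP with $O(NB^2)$ nonzeros (Theorem~\ref{thm:main}). Hence any $N^\gamma B^{O(1)}$ algorithm for LP gives one for QP, with the same $\gamma$.

\item \textbf{LPs whose size is independent of accuracy.}
Alternatively, $O(B/\log N)$ LPs with $O(N\log^2N)$ nonzeros each suffice, with no assumption of strong convexity, nondegeneracy, or strict feasibility. LPs of this size also yield exact solutions (Corollary~\ref{cor:exact}).

\item \textbf{The exact price of a diagonal objective.}
Suppose that the Hessian may appear $k$ times in the equality constraints and nowhere else. The best possible error of a diagonal reformulation is then $e^{-2\pi\sqrt k}$, up to absolute constant factors (Theorem~\ref{thm:optimal}).

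\item \textbf{Quadratic constraints and integer variables.}
The epigraph of a convex quadratic has a linear formulation with $O(\nnz(Q)B^2)$ nonzeros (Corollary~\ref{cor:qcqp}). It can be inserted in any bounded model and adds no integer variables.
\end{enumerate}

Before giving the construction, we fix the model, explain why the known reductions lose sparsity, and identify the tools that we borrow.

\subsection{Problem formulation and notation}
\label{sec:formulation}

Splitting variables and writing bounds as rows changes the size of a QP by a constant factor. We therefore work with
\begin{equation}
\label{eq:qp}
\min_{x\in\R^n}\ \tfrac12x^\top Qx+c^\top x\quad\text{s.t.}\quad Ax\ge b,\quad x\ge0,
\end{equation}
where $Q\succeq0$ and $A\in\R^{m\times n}$. With multipliers $y$, set $d=n+m$ and
\[
z=\begin{pmatrix}x\\y\end{pmatrix},\qquad
M=\begin{pmatrix}Q&-A^\top\\A&0\end{pmatrix},\qquad
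q=\begin{pmatrix}c\\-b\end{pmatrix}.
\]
The KKT conditions of \eqref{eq:qp} form the LCP
\begin{equation}
\label{eq:lcp}
z\ge0,\qquad Mz+q\ge0,\qquad z^\top(Mz+q)=0 .
\end{equation}
We use only that $M\in\R^{d\times d}$ is \emph{monotone}, meaning that $z^\top Mz\ge0$ for all $z$. An \emph{$\eps$-solution} of \eqref{eq:lcp} is a vector $z$ with
\[
z\ge0,\qquad Mz+q\ge-\eps\one,\qquad |z^\top(Mz+q)|\le\eps .
\]
For \eqref{eq:qp}, these conditions bound the primal residual, the dual residual, and the Wolfe gap $x^\top Qx+c^\top x-b^\top y$. They are the absolute form of the termination test in \cite{cupdqpx}.

We assume that $d\ge2$, that $0<\eps<1$, and that $M$ and $q$ have integer entries of magnitude at most $U$, where $U\ge1$. We are given a power of two $R\ge1$ such that \eqref{eq:lcp} has a solution $z^\star$ with $\norm{z^\star}_\infty\le R$. Corollary~\ref{cor:exact} removes this assumption. The size and precision parameters are
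\[
N=\nnz(M)+d,\qquad B=\lceil\log_2(dUR/\eps)\rceil .
\]
Note that $\log N=\Theta(\log d)$. \emph{Nearly linear} means $NB^{O(1)}$. Unmarked norms are Euclidean or spectral.

We need only the feasibility form of LP. A \emph{$\delta$-solution} of a linear system $\bar Av\le\bar b$ is a vector with $\bar Av\le\bar b+\delta\one$, where an equation counts as two inequalities. An \emph{LP oracle} receives a system with dyadic data, a tolerance $\delta$, and a radius $\rho$ such that some exact solution has $\norm v_\infty\le\rho$. It returns a $\delta$-solution. After splitting $v$ and clearing denominators, this is the case $Q=0$, $c=0$ of the task above.

\subsection{Reducing QP to LP: Challenges and Existing Approaches}
\label{sec:challenges}

Both problems are solvable in polynomial time, so the issue is the size and cost of the reduction. The standard route has two steps. One computes a factor $Q=G^\top G$, and then replaces $\norm{Gx}$ by the polyhedral approximation of Ben-Tal and Nemirovski \cite{btn}. The resulting LP has $O(nB)$ additional rows, but it contains $G$. There are sparsity patterns with $O(n)$ nonzeros for which every elimination order creates $\Omega(n^2)$ fill \cite{lrt}. This cost is one reason why conic solvers now treat quadratic objectives natively \cite{clarabel}.

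One could instead apply an approximate factor $g(Q)$, with $g$ a polynomial of degree $k$, through $k$ explicit products with $Q$. Suppose that $|g(\lambda)^2-\lambda|\le\eps$ on $[0,1]$. The polynomial $g(\lambda)^2-\lambda$ is at least $2\eps$ at $\lambda=-2\eps$. The extremal property of the Chebyshev polynomials then gives $T_{2k}(1+4\eps)\ge2$, so $k=\Omega(\eps^{-1/2})$, which is exponential in the number of bits.

An LP, however, can contain equations that the reduction itself never solves. In Section~\ref{sec:lifting} we use such equations to define an approximation of $Q^{1/2}x$ implicitly. A second difficulty then appears: the number of copies of $Q$ must grow like $\log^2(1/\eps)$. Section~\ref{sec:reduction} avoids this growth by lifting a different matrix. It is a bounded transform of the KKT matrix, and it never needs more than $O(\log d)$ bits of accuracy.

\subsection{Related literature}
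\label{sec:related}

\paragraph{Solving QP through LP.}
The method of Frank and Wolfe \cite{fw} uses LP subproblems, but their number is polynomial in $1/\eps$ in general. Mangasarian \cite{mangasarian} found special classes of LCPs that are solved by a single LP. For separable objectives, Hochbaum and Shanthikumar \cite{hs} use LPs whose size depends on the subdeterminants of $A$, and Cui, Li, and Miao \cite{cui} recently extended Tardos's theorem to separable convex QP. We know of no earlier reduction that preserves the sparsity of a general Hessian.

\paragraph{Fine-grained equivalences.}
Kyng and Zhang \cite{kz} showed that several structured classes of linear systems are as hard as all sparse linear systems. Ding, Kyng, and Zhang \cite{dkz}, refining Itai \cite{itai}, reduced LP to two-commodity flow in nearly linear time. Those results show that subclasses of a problem are as hard as the whole. Ours shows that two larger classes are as easy as LP.

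\paragraph{Rational approximation.}
Root-exponential approximation of the square root goes back to Newman \cite{newman}, and we use the optimal nodes of Ganelius \cite{ganelius}. Rational approximants are a standard way to apply matrix square roots \cite{hht}. Our chain of equations is a midpoint discretization of the extension problem $u''=Hu$ \cite{cs}. Such discretizations are familiar from absorbing boundary conditions and optimal grids \cite{gt,idk}. What we add is their use inside an optimization model, with the stability estimate needed for inexact LP solutions. Our lower bound applies Newman's integral argument to a determinant.

\paragraph{Polyhedral and path-following tools.}
The folding formulation of the scalar parabola in Section~\ref{sec:polyhedral} is a variant of known constructions \cite{btn,yarotsky,bhh}. The central path of a monotone LCP is classical \cite{kmy}, and Proposition~\ref{prop:path} is a standard type of estimate for it.

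\subsection{Paper organization}

Section~\ref{sec:lifting} constructs the lifting, proves its optimality, and makes it polyhedral. Section~\ref{sec:reduction} proves the main theorem. Section~\ref{sec:consequences} derives its consequences, and Section~\ref{sec:conclusion} states what remains open.

\section{Auxiliary-Variable Lifting of the Quadratic Term}
\label{sec:lifting}

Throughout this section, $H$ is a symmetric $d\times d$ matrix with $0\preceq H\preceq I$. Its square root $S=H^{1/2}$ appears only in the analysis.

\subsection{Lifting scheme}

Fix nodes $a_1,\dots,a_k>0$. Given $x\in\R^d$, set $u_0=x$ and $v_k=0$, and impose
\begin{subequations}
\label{eq:lift}
\begin{align}
a_j(u_{j-1}-u_j)&=v_{j-1}+v_j,\label{eq:lift-a}\\
a_j(v_{j-1}-v_j)&=H(u_{j-1}+u_j),\qquad j=1,\dots,k.\label{eq:lift-b}
\end{align}
\end{subequations}
We will replace $x^\top Hx$ by the diagonal form $\norm{v_0}^2$. Define
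\[
\pi_k(\mu)=\prod_{j=1}^k\frac{a_j-\mu}{a_j+\mu},\qquad \Pi=\pi_k(S),\qquad G=S(I-\Pi^2)(I+\Pi^2)^{-1}.
\]
Since $|\pi_k|\le1$ on $[0,1]$, the spectral theorem gives
\begin{equation}
\label{eq:G}
\norm{S-G}\le2\max_{\mu\in[0,1]}\mu\,\pi_k(\mu)^2,\qquad
0\preceq H-G^2\preceq4\max_{\mu\in[0,1]}\mu^2\pi_k(\mu)^2\,I .
\end{equation}
Proposition~\ref{prop:lift} shows that \eqref{eq:lift} forces $v_0=Gx$, and that it does so stably.

\begin{prop}
\label{prop:lift}
For every $x$, the system \eqref{eq:lift} has a solution with $\norm{u_j},\norm{v_j}\le2\norm x$ for all $j$. If each vector equation in \eqref{eq:lift} holds up to a residual of norm at most $\eta$, then
\begin{equation}
\label{eq:stable}
\norm{v_0-Gx}\le4\eta\sum_{j=1}^ka_j^{-1}.
\end{equation}
\end{prop}

\begin{proof}
The reflected resolvents $C_j=(a_jI-S)(a_jI+S)^{-1}$ commute, have norm at most one, and have product $\Pi$. Put
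\[
\alpha_0=(I+\Pi^2)^{-1}x,\qquad \alpha_j=C_j\alpha_{j-1},\qquad \beta_k=\alpha_k,\qquad \beta_{j-1}=C_j\beta_j .
\]
These vectors have norm at most $\norm x$ and satisfy
\[
a_j(\alpha_{j-1}-\alpha_j)=S(\alpha_{j-1}+\alpha_j),\qquad a_j(\beta_{j-1}-\beta_j)=-S(\beta_{j-1}+\beta_j).
\]
Hence $u_j=\alpha_j+\beta_j$ and $v_j=S(\alpha_j-\beta_j)$ solve \eqref{eq:lift}, with $u_0=(I+\Pi^2)\alpha_0=x$ and $v_k=0$.

For the second claim, let $e_j$ and $e_j'$ be the left side minus the right side of \eqref{eq:lift-a} and \eqref{eq:lift-b}. With $w_j^\pm=Su_j\pm v_j$,
\begin{align*}
Se_j+e_j'&=(a_jI-S)w_{j-1}^+-(a_jI+S)w_j^+,\\
Se_j-e_j'&=(a_jI+S)w_{j-1}^--(a_jI-S)w_j^- .
\end{align*}
Thus $w_j^+-C_jw_{j-1}^+$ and $w_{j-1}^--C_jw_j^-$ have norm at most $2\eta/a_j$. Also $w_k^+=w_k^-$, because $v_k=0$. Following the chain from $0$ to $k$ and back gives
\[
\norm{w_0^--\Pi^2w_0^+}\le4\eta\sum_ja_j^{-1}.
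\]
The vector on the left equals $(I+\Pi^2)(Gx-v_0)$, and $I+\Pi^2\succeq I$.
\end{proof}

\subsection{Optimality of the lifting}

We now compare \eqref{eq:lift} with all formulations of the same kind. A \emph{$k$-product lifting} consists of matrices $F,E_0,E_j,E_j'$ that do not depend on $H$ and that act on $\zeta=(x,y)$. The auxiliary vector $y$ may have any dimension. The lifting defines
\[
f_H(x)=\inf_y\big\{\norm{F\zeta}^2:\ E_0\zeta=0,\ \ E_j'\zeta=HE_j\zeta\ \ (j=1,\dots,k)\big\}.
\]
Its \emph{error} is the supremum of $|f_H(x)-x^\top Hx|$ over $\norm x\le1$ and $0\preceq H\preceq I$. The matrices may be dense and may mix coordinates arbitrarily. Let $\eps_k(d)$ be the infimum of the error over all $k$-product liftings.

\begin{theorem}
\label{thm:optimal}
There is an absolute constant $c_0$ such that, for all $k,d\ge1$,
\[
e^{-\pi/4}\,e^{-2\pi\sqrt k}\ \le\ \eps_k(d)\ \le\ c_0\,e^{-2\pi\sqrt k}.
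\]
The upper bound is attained by \eqref{eq:lift} with suitable nodes.
\end{theorem}

\begin{proof}
Ganelius \cite{ganelius} proved that there are positive nodes with $\max_{\mu\in[0,1]}\mu|\pi_k(\mu)|\le c\,e^{-\pi\sqrt k}$, where $c$ is an absolute constant. By Proposition~\ref{prop:lift}, the lifting \eqref{eq:lift} has $f_H(x)=\norm{Gx}^2$. The upper bound follows from \eqref{eq:G}.

For the lower bound, take a lifting whose error is at most $\eps\in(0,1)$. For $H=\lambda I$, its constraints read $W(\lambda)\zeta=0$. Here $W$ is affine in $\lambda$, and the coefficient of $\lambda$ has rank at most $dk$. For $\eta>0$ and every real $\lambda$, including negative $\lambda$, define a matrix $K_\eta(\lambda)\succeq0$ by
\[
x^\top K_\eta(\lambda)x=\min_y\ \norm{F\zeta}^2+\eta\norm y^2+\eta^{-1}\norm{W(\lambda)\zeta}^2 .
\]

Fix $\lambda\in[0,1]$ and $\norm x\le1$. The problem defining $f_{\lambda I}(x)$ is a feasible equality-constrained least-squares problem. It therefore has a minimizer $y^\star$ and a multiplier $\nu$ such that $\norm{F\zeta}^2+2\nu^\top W(\lambda)\zeta\ge f_{\lambda I}(x)$ for all $y$. Consequently,
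\[
f_{\lambda I}(x)-\eta\norm\nu^2\le x^\top K_\eta(\lambda)x\le f_{\lambda I}(x)+\eta\norm{y^\star}^2 .
\]
So as $\eta\to0$, the matrix $K_\eta(\lambda)$ converges to a matrix within $\eps$ of $\lambda I$. The function $\varphi_\eta(\lambda)=\det(K_\eta(\lambda)-\lambda I)$ thus satisfies
\begin{equation}
\label{eq:phi}
\lim_{\eta\to0}|\varphi_\eta(\lambda)|\le\eps^d,\qquad \varphi_\eta(-\lambda)\ge\lambda^d\qquad(0<\lambda\le1).
\end{equation}

We next bound the degree of $\varphi_\eta$. Consider the pencil
\[
P(\lambda)=\begin{pmatrix}F^\top F+\Diag(-\lambda I_d,\ \eta I)&W(\lambda)^\top\\W(\lambda)&-\eta I\end{pmatrix},
\]
and let $P_0(\lambda)$ be obtained by deleting the rows and columns of $x$. Eliminating the last block and then $y$ shows that, for real $\lambda$, the matrix $P_0$ is nonsingular and its Schur complement in $P$ is $K_\eta(\lambda)-\lambda I$. Hence $\varphi_\eta=\det P/\det P_0$. The determinant of a pencil has degree at most the rank of the coefficient of $\lambda$. The two degrees are therefore at most $2dk+d$ and $2dk$, and $\varphi_\eta$ has at most $d(4k+1)$ finite zeros and poles.

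For any complex $\omega\ne0$, the triangle inequality gives
\[
\int_0^\infty\left|\ln\left|\frac{\lambda+\omega}{\lambda-\omega}\right|\right|\frac{d\lambda}\lambda
\le\int_0^\infty\ln\left|\frac{\lambda+|\omega|}{\lambda-|\omega|}\right|\frac{d\lambda}\lambda
=4\sum_{i\ge0}\frac1{(2i+1)^2}=\frac{\pi^2}2,
\]
and the left side vanishes for $\omega=0$. Summing over the zeros and poles,
\[
\int_\eps^1\left|\ln\left|\frac{\varphi_\eta(-\lambda)}{\varphi_\eta(\lambda)}\right|\right|\frac{d\lambda}\lambda\le\frac{\pi^2}2\,d(4k+1).
\]
Let $\eta\to0$. By \eqref{eq:phi} and Fatou's lemma, the lower limit of the left side is at least $d\int_\eps^1\lambda^{-1}\ln(\lambda/\eps)\,d\lambda=\frac d2\ln^2(1/\eps)$. Hence $\ln(1/\eps)\le\pi\sqrt{4k+1}\le2\pi\sqrt k+\pi/4$.
\end{proof}

Thus $(1+o(1))\ln^2(1/\eps)/(4\pi^2)$ copies of the Hessian are necessary and sufficient for error $\eps$. The rest of the paper uses simple dyadic nodes and does not depend on Theorem~\ref{thm:optimal}.

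\subsection{Polyhedral formulation}
\label{sec:polyhedral}

We will need to lift matrices that are themselves given implicitly. A \emph{representation} of $H$ is a system of homogeneous linear equations in $u,h\in\R^d$, and possibly an auxiliary vector, with two properties:
\begin{itemize}
\item[(R1)] For every $u$, it has a solution with $h=Hu$ whose auxiliary vector has norm at most $\norm u$.
\item[(R2)] Every $\delta$-solution satisfies $\norm{h-Hu}\le2\sqrt d\,\delta$.
\end{itemize}
The equation $h=Hu$ is one example.

Fix an integer $p\ge2$. The linear system $\mathcal E_p(H)$, in $(x,t)\in\R^d\times\R$ and auxiliary variables, has four parts.
\begin{enumerate}
\item The bounds $-\one\le x\le\one$.
\item The system \eqref{eq:lift} with $k=p^2$, where each of $2^{-1},\dots,2^{-p}$ is used $p$ times as a node. Each product $H(u_{j-1}+u_j)$ is replaced by a vector $h_j$, tied to $u_{j-1}+u_j$ by a copy of the representation.
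\item For each coordinate $i$, scalars $g_{i,0},\dots,g_{i,p}$ with
\[
|(v_0)_i|\le g_{i,0}\le1,\qquad |g_{i,l-1}-2^{-l}|\le g_{i,l}\le2^{-l}\quad(l=1,\dots,p).
\]
\item The inequality $\sum_i\ell_i\le t$, where $\ell_i$ stands for $\sum_{l=1}^p(2^{1-l}g_{i,l-1}-4^{-l})$.
\end{enumerate}
If the representation has $N_H$ nonzeros, then $\mathcal E_p(H)$ has $O(p^2(N_H+d))$ nonzeros.

\begin{prop}
\label{prop:epi}
{\rm(i)} If $\norm x\le1$ and $t\ge x^\top Hx$, then $(x,t)$ extends to an exact solution of $\mathcal E_p(H)$ whose auxiliary variables have magnitude at most $4$.

{\rm(ii)} If $\delta\le2^{-6p}$, then every $\delta$-solution of $\mathcal E_p(H)$ satisfies $x^\top Hx\le t+32\,d\,2^{-p}$.
\end{prop}

\begin{proof}
Both parts use the identity
\begin{equation}
\label{eq:fold}
g^2=(g-2^{-l})^2+2^{1-l}g-4^{-l}.
\end{equation}

(i) Take the solution given by Proposition~\ref{prop:lift} and (R1). By \eqref{eq:G}, $\norm{v_0}^2=x^\top G^2x\le x^\top Hx\le1$. Set $g_{i,0}=|(v_0)_i|$ and $g_{i,l}=|g_{i,l-1}-2^{-l}|$. Induction gives $g_{i,l}\le2^{-l}$, and \eqref{eq:fold} telescopes to $\ell_i=(v_0)_i^2-g_{i,p}^2$. Hence $\sum_i\ell_i\le\norm{v_0}^2\le t$.

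(ii) For $\mu\in[2^{-p},1]$, some node value $a$ satisfies $a\le\mu\le2a$, so $|\pi_k(\mu)|\le3^{-p}$. Thus $\mu\,\pi_k(\mu)^2\le2^{-p}$ on all of $[0,1]$, and $\norm{S-G}\le2^{1-p}$. By (R2), the residuals in \eqref{eq:lift} have norm at most $3\sqrt d\,\delta$. Also $\sum_ja_j^{-1}\le p\,2^{p+1}$ and $\norm x\le2\sqrt d$. By \eqref{eq:stable},
\[
\norm{Sx-v_0}\le4\sqrt d\,2^{-p}+24\,p\,2^p\sqrt d\,\delta\le5\sqrt d\,2^{-p}.
\]
It follows that
\[
x^\top Hx=\norm{Sx}^2\le\norm{v_0}^2+2\norm{Sx}\norm{Sx-v_0}\le\norm{v_0}^2+20\,d\,2^{-p}.
\]
In part 3 we have $|g_{i,l}|\le2^{-l}+\delta$. Hence $(g_{i,l}+\delta)^2\le g_{i,l}^2+3\delta$ and $g_{i,p}^2\le4^{-p}+3\delta$. Applying \eqref{eq:fold} for $l=1,\dots,p$ gives
\[
(v_0)_i^2\le\ell_i+4^{-p}+3(p+2)\delta\le\ell_i+2^{-p}.
\]
Summing over $i$ and using part 4, we obtain $x^\top Hx\le t+\delta+21\,d\,2^{-p}$.
\end{proof}

\section{Reduction to Linear Programs of Nearly Linear Size}
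\label{sec:reduction}

Applying Proposition~\ref{prop:epi} directly to a multiple of $Q$ would call for $p=\Theta(B)$. We show that $p=O(\log d)$ suffices to shrink the residuals and the gap by a factor polynomial in $d$, whatever the data.

Replace $z$ and $q$ by $z/R$ and $q/R$. Then $\norm{z^\star}_\infty\le1$, the data are still bounded by $U$, and it suffices to find an $(\eps/R^2)$-solution.

\subsection{Centered points}

For $\theta>0$, write $s_\theta(z)=Mz+q+\theta\one$. We call $z$ \emph{$\theta$-centered} if, with $s=s_\theta(z)$,
\begin{equation}
\label{eq:centered}
z>0,\qquad z_is_i\ge\theta/2\ \text{ for all } i,\qquad z^\top s\le2d\theta .
\end{equation}
We use one classical fact \cite{kmy}. If a monotone LCP has a point at which $z$ and its slack $s$ are both strictly positive, then for every $\mu>0$ it has such a point with $z_is_i=\mu$ for all $i$. For small $\tau>0$, both $z^\star+\tau\one$ and $s_\theta(z^\star+\tau\one)$ are strictly positive. So for every $\theta>0$ there is a \emph{$\theta$-center}, a vector $z>0$ with $z_i\,s_\theta(z)_i=\theta$ for all $i$.

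\begin{prop}
\label{prop:path}
Let $\bar z$ be $\theta$-centered, and let $\bar s=s_\theta(\bar z)$.

{\rm(i)} We have $\norm{\bar z}_1\le3d$, and $\bar z$ is a $3d\theta$-solution of \eqref{eq:lcp}.

{\rm(ii)} If $z^\circ$ is a $\theta'$-center with $\theta'\le\theta$, and $s^\circ=s_{\theta'}(z^\circ)$, then $\bar s^\top z^\circ+\bar z^\top s^\circ\le4d\theta$.
\end{prop}

\begin{proof}
Let $s^\star=Mz^\star+q$. Whenever $z\ge0$ and $s=s_\theta(z)\ge0$, monotonicity gives
\[
0\le(z-z^\star)^\top(s-s^\star-\theta\one)\le z^\top s-\theta\norm z_1+\theta d .
\]
Thus $\norm{\bar z}_1\le3d$. The same inequality for $\theta'$ gives $\norm{z^\circ}_1\le2d$. Part (i) follows because $M\bar z+q\ge-\theta\one$ and $\bar z^\top(M\bar z+q)=\bar z^\top\bar s-\theta\norm{\bar z}_1$.

For (ii), expand $0\le(\bar z-z^\circ)^\top(\bar s-s^\circ-(\theta-\theta')\one)$ to get
\[
\bar s^\top z^\circ+\bar z^\top s^\circ\le2d\theta+d\theta'+(\theta-\theta')\norm{z^\circ}_1\le4d\theta .\qedhere
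\]
\end{proof}

\subsection{The linear program for one step}
\label{sec:step}

Fix an integer $r\ge\log_2(32d)$ and set
\[
\Lambda=2^r,\qquad p=4r+7,\qquad\delta=2^{-6p}.
\]
Given a $\theta$-centered point $\bar z$, we seek a $\theta'$-centered point for $\theta'=\theta/\Lambda^2$.

\paragraph{Diagonal scaling.}
Let $D=\Diag(\bar z)$ and $\widehat M=DMD/\theta$, which is monotone. We use the variable $\xi=D^{-1}z$, and define
\[
\sigma(\xi)=\theta^{-1}D\,s_{\theta'}(D\xi)=\sigma^0+\widehat M(\xi-\one),\qquad \sigma^0=\sigma(\one).
\]
Then $z_i\,s_{\theta'}(z)_i=\theta\,\xi_i\,\sigma_i(\xi)$, and the scaled gap is
\begin{equation}
\label{eq:gap}
\xi^\top\sigma(\xi)=\one^\top\sigma(\xi)+(\xi-\one)^\top\sigma^0+(\xi-\one)^\top\widehat M(\xi-\one).
\end{equation}

\paragraph{A bounded Hessian.}
The norm of $\widehat M$ can be exponential in $B$, so we change variables before lifting the last term of \eqref{eq:gap}. Put
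\[
J=(I+\widehat M)^{-1},\qquad \widehat M_{\rm s}=\tfrac12(\widehat M+\widehat M^\top),\qquad H=J^\top\widehat M_{\rm s}J .
\]
Monotonicity gives $\norm J\le1$. For $w=(I+\widehat M)\Delta$,
\begin{equation}
\label{eq:H}
0\le w^\top Hw=\Delta^\top\widehat M\Delta\le\tfrac14\norm{\Delta+\widehat M\Delta}^2=\tfrac14\norm w^2 .
\end{equation}
Thus $0\preceq H\preceq I/4$, regardless of the data. The matrix $H$ is dense in general, but it has the sparse representation
\begin{equation}
\label{eq:rep}
(I+\widehat M)y=u,\qquad(I+\widehat M^\top)h=\widehat M_{\rm s}\,y .
\end{equation}
Property (R1) holds with $y=Ju$. If the two equations have residuals $e$ and $e'$, then $h-Hu=He+J^\top e'$, which gives (R2).

\paragraph{The system.}
The linear system for this step has variables $\xi$, $t$, and the auxiliary variables of $\mathcal E_p(H)$:
\begin{subequations}
\label{eq:step}
\begin{align}
&2\Lambda^{-3}\le\xi_i\le\Lambda/2,\qquad 2\Lambda^{-3}\le\sigma_i(\xi)\le\Lambda/2 &&(1\le i\le d),\label{eq:step-a}\\
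&2^j\xi_i+2^{-j}\sigma_i(\xi)\ge2/\Lambda &&(1\le i\le d,\ j\in\mathbb Z,\ |j|\le2r),\label{eq:step-b}\\
&\one^\top\sigma(\xi)+(\xi-\one)^\top\sigma^0+\Lambda^2t\le d/\Lambda^2,\label{eq:step-c}\\
&\mathcal E_p(H)\ \text{ with }\ x=\Lambda^{-1}(I+\widehat M)(\xi-\one).\label{eq:step-d}
\end{align}
\end{subequations}
Here $\mathcal E_p(H)$ uses the representation \eqref{eq:rep}, and $\sigma(\xi)$ and $x$ are substituted as affine expressions in $\xi$. The vector $x$ occurs in $O(1)$ blocks of $\mathcal E_p(H)$, each time with a scalar coefficient. Hence \eqref{eq:step} has $O(Nr^2)$ nonzeros.

\begin{prop}
\label{prop:step}
The system \eqref{eq:step} has an exact solution whose entries have magnitude at most $\Lambda$. For every $\delta$-solution, the vectors $z=D\xi$ and $s=s_{\theta'}(z)$ satisfy
\begin{equation}
\label{eq:margin}
z>0,\qquad z_is_i\ge\tfrac45\theta'\ \text{ for all } i,\qquad z^\top s\le\tfrac32d\theta'.
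\end{equation}
\end{prop}

\begin{proof}
Let $z^\circ$ be a $\theta'$-center, and take $\xi=D^{-1}z^\circ$ and $\sigma=\sigma(\xi)$. Then $\xi_i\sigma_i=\Lambda^{-2}$. Since $1/\bar z_i\le2\bar s_i/\theta$, Proposition~\ref{prop:path}(ii) gives
\[
\norm\xi_1\le\frac{2\,\bar s^\top z^\circ}\theta\le8d,\qquad\norm\sigma_1=\frac{\bar z^\top s^\circ}\theta\le4d .
\]
These imply the upper bounds in \eqref{eq:step-a}. The lower bounds then follow from $\xi_i\sigma_i=\Lambda^{-2}$, and \eqref{eq:step-b} is the arithmetic--geometric mean inequality.

Next, $\sigma^0=D\bar s/\theta-(1-\theta'/\theta)\bar z$, so $\norm{\sigma^0}_1\le2d+3d$. Therefore
\[
\Lambda\norm x=\norm{\xi-\one+\sigma-\sigma^0}\le8d+d+4d+5d\le\Lambda .
\]
By Proposition~\ref{prop:epi}(i), we can satisfy \eqref{eq:step-d} with $t=x^\top Hx$. By \eqref{eq:gap} and \eqref{eq:H}, the left side of \eqref{eq:step-c} is then $\xi^\top\sigma=d/\Lambda^2$. This proves the first claim.

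Now take any $\delta$-solution, and again write $\sigma=\sigma(\xi)$. Since $\delta\le\Lambda^{-3}$, the bounds \eqref{eq:step-a} give $\xi_i,\sigma_i\in[\Lambda^{-3},\Lambda]$. For each $i$, we can thus choose $|j|\le2r$ with $2^j$ within a factor $\sqrt2$ of $\sqrt{\sigma_i/\xi_i}$. For this $j$, inequality \eqref{eq:step-b} yields
\[
\frac{1.9}\Lambda\le\frac2\Lambda-\delta\le\Big(\sqrt2+\frac1{\sqrt2}\Big)\sqrt{\xi_i\sigma_i},
\]
so $\xi_i\sigma_i\ge\frac45\Lambda^{-2}$. Finally, \eqref{eq:gap}, \eqref{eq:H}, \eqref{eq:step-c}, and Proposition~\ref{prop:epi}(ii) give
\[
\xi^\top\sigma\le\frac d{\Lambda^2}+\delta+32\,d\,\Lambda^22^{-p}=\frac{5d}{4\Lambda^2}+\delta\le\frac{3d}{2\Lambda^2}.
\]
Multiplying these two estimates by $\theta$ proves \eqref{eq:margin}.
\end{proof}

\subsection{Algorithm summary and main theorem}

After the scaling by $R$, the complete reduction is as follows.
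\begin{enumerate}
\item Set $\bar z=\one$, and let $\theta$ be the least power of two with $\theta\ge4dU$.
\item Repeat $\lceil(B+3)/r\rceil$ times:
\begin{enumerate}
\item call the LP oracle on \eqref{eq:step} with tolerance $\delta$ and radius $\Lambda$;
\item replace $\theta$ by $\theta/\Lambda^2$;
\item replace $\bar z$ by $D\xi$, rounded to the coarsest dyadic grid of width at most $\theta/(240d^2U^2)$.
\end{enumerate}
\item Return $R\bar z$.
\end{enumerate}

\begin{theorem}
\label{thm:main}
Consider a monotone LCP, or a convex QP, as in Section~\ref{sec:formulation}. For every integer $r\ge\log_2(32d)$, the reduction returns an $\eps$-solution $z$ with $\norm z_1\le3dR$ after $\lceil(B+3)/r\rceil$ calls to the LP oracle.

Each LP has $O(Nr^2)$ nonzeros, data of $O(B+r)$ bits, and radius and inverse tolerance $2^{O(r)}$. Outside the oracle, each call costs $O(Nr^2)$ arithmetic operations on $O(B+r)$-bit numbers, and no linear system is solved. In particular, the problem is solved
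\begin{itemize}
\item by one LP with $O(NB^2)$ nonzeros, on taking $r=B+5$; or
\item by $O(B/\log N)$ LPs with $O(N\log^2N)$ nonzeros each, on taking $r=\lceil\log_2(32d)\rceil$.
\end{itemize}
\end{theorem}

\begin{rem}
The tolerance is absolute, while the entries of $\widehat M$ may be as large as $2^{O(B)}$. The second option therefore makes the size of each LP independent of $\eps$, but not the bit length of its data.
\end{rem}

\begin{proof}
We show by induction that $\bar z$ is $\theta$-centered. Initially, $\norm{M\one+q}_\infty\le(d+1)U\le\theta/2$. Every entry of $s_\theta(\one)$ thus lies in $[\theta/2,3\theta/2]$, and \eqref{eq:centered} holds. Note that $\theta\le8dU$ throughout.

Suppose that $\bar z$ is $\theta$-centered. By Proposition~\ref{prop:step}, the oracle call is valid, and $z=D\xi$ satisfies \eqref{eq:margin}. In particular, $z$ is $\theta'$-centered, so $\norm z_1\le3d$. Hence every $z_i$ and $s_i$ is at most $3dU+U+8dU\le12dU$. By \eqref{eq:margin}, every $z_i$ and $s_i$ is then at least $\theta'/(24dU)$.

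Rounding changes each $z_i$ and each $s_i$ by at most $\theta'/(240dU)$, which is at most one tenth of its value. Each product $z_is_i$ therefore changes by a factor in $[0.81,1.21]$. Since $0.81\cdot\frac45\ge\frac12$ and $1.21\cdot\frac32\le2$, the rounded point is $\theta'$-centered.

At termination,
\[
\theta\le8dU\cdot2^{-2(B+3)}\le\frac{\eps}{3dR^2}.
\]
By Proposition~\ref{prop:path}(i), $R\bar z$ is an $\eps$-solution of the original problem, and $\norm{R\bar z}_1\le3dR$.

Every value of $\theta$ is a power of two between $2^{-O(B+r)}$ and $2^{O(B)}$. Because of the rounding, the entries of $\bar z$ are dyadic numbers of $O(B+r)$ bits, and hence so are the data of \eqref{eq:step}. The rounding needs only $O(B+r)$ bits of each $\xi_i$. Forming \eqref{eq:step} requires a diagonal scaling of $M$, a constant number of matrix--vector products, and $O(r^2)$ scaled copies of the results.
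\end{proof}

\begin{rem}
\label{rem:structure}
The reduction preserves more than the number of nonzeros. Apart from $t$ and two summation rows, every variable and constraint of \eqref{eq:step} belongs to an index $i\le d$, with $O(r^2)$ of them per index. A nonzero links distinct indices $i$ and $j$ only if $M_{ij}\ne0$ or $M_{ji}\ne0$. So the row--column incidence graph of the LP inherits the separators and tree decompositions of the graph of $M$, enlarged by a factor $O(r^2)$. Likewise, a product with the LP matrix costs $O(r^2)$ products with $M$ and $M^\top$, plus vector operations. A matrix-free LP solver thus gives a matrix-free QP solver.
\end{rem}

\section{Consequences}
\label{sec:consequences}

\subsection{Complexity equivalence}

\begin{cor}
\label{cor:equiv}
Let $\gamma\ge1$. If one of LP, convex QP, and monotone LCP can be solved in time $N^\gamma B^{O(1)}$, then all three can.
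\end{cor}

\begin{proof}
Each class is contained in the next, and Theorem~\ref{thm:main} reduces the last to the first.
\end{proof}

The equivalence extends to a network problem. Ding, Kyng, and Zhang \cite{dkz} proved the following for any $\gamma>1$. Suppose that two-commodity flow in directed graphs with $E$ edges and polynomially bounded integer capacities can be solved to additive error $\eps$ in time $E^\gamma\log^{O(1)}(E/\eps)$. Then LPs with polynomially bounded integer data and solutions can be solved to additive error $\eps$ in time $N^\gamma\log^{O(1)}(N/\eps)$.

When $U$, $R$, and $1/\eps$ are polynomial in $N$, the single LP of Theorem~\ref{thm:main} is of this kind, once we add the radius bounds and clear denominators. Such a flow algorithm would therefore solve every convex QP in this range in time $N^\gamma\log^{O(1)}N$.

\subsection{Exact solutions and infeasibility}

\begin{cor}
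\label{cor:exact}
Let $L=d\lceil\log_2(dU)\rceil$, and do not assume that \eqref{eq:lcp} is solvable. With $O(L/\log N)$ calls to an exact LP solver, each on $O(N\log^2N)$ nonzeros, one can find an exact solution of \eqref{eq:lcp} or determine that none exists.
\end{cor}

\begin{proof}
A monotone LCP is solvable if and only if the system $z\ge0$, $Mz+q\ge0$ is feasible \cite{cps}. One call decides this. Suppose that it is feasible. For $\mathcal I\subseteq\{1,\dots,d\}$, consider
\begin{equation}
\label{eq:face}
z\ge0,\qquad Mz+q\ge0,\qquad z_i\le0\ \ (i\in\mathcal I),\qquad(Mz+q)_i\le0\ \ (i\notin\mathcal I).
\end{equation}
The solution set of \eqref{eq:lcp} is the union of these polyhedra. By the standard determinant bounds \cite{schrijver}, there is an absolute constant $c$ with two properties. A feasible system \eqref{eq:face} has a solution with $\norm z_\infty\le2^{cL}$, and an infeasible one has no $2^{-cL}$-solution. We may take $c$ to be an integer.

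Apply Theorem~\ref{thm:main} with $R=2^{cL}$ and $\eps=2^{-2cL}/(4dR)$, so that $B=O(L)$. Let $z$ be its output and let $s=Mz+q+\eps\one\ge0$. Then $z^\top s\le\eps+3dR\eps\le2^{-2cL}$, so $\min\{z_i,s_i\}\le2^{-cL}$ for all $i$. Hence $z$ is a $2^{-cL}$-solution of \eqref{eq:face} for $\mathcal I=\{i:z_i\le s_i\}$. That system is therefore feasible, and one more call solves it.
\end{proof}

\subsection{Quadratic constraints and integer variables}

\begin{cor}
\label{cor:qcqp}
Let $Q\succeq0$ be a nonzero $n\times n$ integer matrix with entries of magnitude at most $U$. Let $R\ge1$ be a power of two, let $0<\eps<1$, and put $B=\lceil\log_2(nUR/\eps)\rceil$. One can write down, in time $\nnz(Q)B^{O(1)}$, a linear system with $O(\nnz(Q)B^2)$ nonzeros whose projection $\mathcal P$ onto $(x,\tau)$ satisfies
\[
\{(x,\tau):\norm x\le R,\ x^\top Qx\le\tau\}\ \subseteq\ \mathcal P\ \subseteq\ \{(x,\tau):x^\top Qx\le\tau+\eps\}.
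\]
\end{cor}

\begin{proof}
Discard the zero rows and columns of $Q$, so that at most $\nnz(Q)$ coordinates remain. Let $\Gamma$ be the least power of two with $\Gamma\ge nU$. Then $0\preceq Q/\Gamma\preceq I$. Impose $\mathcal E_p(Q/\Gamma)$ on $(x/R,\ \tau/(\Gamma R^2))$, with $p=\lceil\log_2(32n\Gamma R^2/\eps)\rceil=O(B)$. The two inclusions are the two parts of Proposition~\ref{prop:epi}.
\end{proof}

Apply Corollary~\ref{cor:qcqp} to each quadratic in a convex quadratically constrained program whose feasible set lies in the ball of radius $R$. The result is an LP relaxation of nearly linear size. Its optimal solutions violate each quadratic constraint by at most $\eps$, and their objective exceeds the true optimum by at most $\eps$. The inclusions hold pointwise, so the same is true when some coordinates of $x$ must be integers. In that case we obtain a mixed-integer LP with the same integer variables.

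\section{Conclusion}
\label{sec:conclusion}

A nondiagonal convex Hessian costs only polylogarithmic factors over sparse LP. A chain of auxiliary vectors moves the Hessian from the objective into the equality constraints, at the optimal error $\Theta(e^{-2\pi\sqrt k})$ for $k$ copies. Lifting a bounded transform of the KKT matrix, in place of the Hessian, makes the size of each LP independent of the accuracy. Every high-accuracy algorithm for general sparse LP is thereby an algorithm for convex QP and monotone LCP.

Two limits should be noted. First, we do not bound the sharpness constants of the lifted LPs. We therefore do not claim that running PDHG on them is faster than a dedicated method such as cuPDQPx, and we have run no experiments. Second, Theorem~\ref{thm:optimal} concerns liftings by linear equations and a quadratic objective. It remains open whether formulations with inequalities can use fewer copies of $Q$ at nearly linear size, and whether polylogarithmically many LPs of nearly linear size suffice for an exact solution.

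\end{document}
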